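\documentclass[11pt]{article}
\usepackage{amsfonts,amsthm,amssymb,amsmath}
\usepackage[margin=1in,a4paper]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Critical Abandonment Rate for Monotonicity of\\ Many-server Fluid Models with Time-varying Arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether a larger arrival rate function in the $G_t/GI/N+GI$ fluid model gives at least as much congestion at every time. For continuous service time distributions with finite mean and Lipschitz patience time distributions, we identify a critical abandonment rate $\theta^*\in[0,\infty]$, determined by the service time distribution through a one-dimensional convolution equation. If the patience hazard rate never exceeds $\theta^*$, then occupancy, queue length and waiting time are monotone in the arrival rate function. If the hazard rate has a limit at zero that exceeds $\theta^*$, then extra arrivals can replace a later queue by idle servers. We compute $\theta^*$ for several families and show that $\theta^*=\infty$ exactly when the renewal function of the service times is concave. For any fixed number of servers, the same concavity is necessary and sufficient for stochastic monotonicity of the initially empty queue over all arrival sequences and patience times.
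\end{abstract}

\emph{Key words: many-server queue, fluid model, abandonment, comparison principle, renewal function}

\section{Introduction}

Fluid models of many-server queues with general service and patience times go back to Whitt \cite{Whitt}, and were developed in measure-valued form by Kang and Ramanan \cite{KR} and Zhang \cite{Zhang}. Long and Zhang \cite{LZ} showed that, under time-varying arrivals, the formulations based on elapsed and on residual times reduce to one convolution equation for the total fluid content, and that this equation has a unique solution. We study whether that solution is monotone in the arrival rate. Monotonicity is what allows an upper bound on a demand forecast to be turned into an upper bound on congestion.

Without abandonment, monotonicity follows from the recursion of Kiefer and Wolfowitz \cite{KW}. With abandonment there is an obstacle. An extra customer may hold a server long enough for a later customer to give up. The server then carries an old job in place of a fresh one, and may become free sooner.

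Earlier comparison results are mainly of two kinds. The first kind concerns cumulative or long-run quantities. For constant arrival rates, \cite[Lemma~3]{LZ14} shows that cumulative admissions and service completions in the fluid model increase with the rate. For related stochastic results see \cite{BE,ZAFP}. The second kind concerns the state at a given time, and restricts the service times. The closest result is the comparison theorem of Liu and Whitt \cite{LW}, which orders the states of fluid models with \emph{exponential} service when their arrival rates and patience hazard rates are ordered. They also allow time-varying staffing, which we do not. Lindvall \cite{Lindvall} extends some monotonicity properties of the $M/M/k$ queue to service times with decreasing failure rate (DFR). In the negative direction, Sonderman \cite{Sonderman} shows by example that many stochastic comparisons fail once customers can be lost. The related question of when admission control reduces congestion is the subject of \cite{JS}. We are not aware of a necessary and sufficient condition on the service time distribution for the comparison considered here.

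We work with the first-come-first-served (FCFS) $G_t/GI/N+GI$ queue. As in \cite{LZ}, the service time distribution is continuous with finite mean, and in the fluid model the patience time distribution is Lipschitz. We answer two questions.
\begin{enumerate}
\item Given the service time distribution, how impatient may customers be before extra arrivals can reduce later congestion in the fluid model?
\item Which service time distributions give monotonicity whatever the patience times are, in the fluid model and in the queue itself?
\end{enumerate}

The answer to the first question is a critical rate $\theta^*$ (Theorem~\ref{thm:threshold}). Monotonicity holds if the patience hazard rate is at most $\theta^*$, and fails if the hazard rate has a limit at zero above $\theta^*$. This is an exact criterion whenever the hazard rate is largest at zero, as for exponential and hyperexponential patience. It does not decide the case of a hazard rate that starts at or below $\theta^*$ and exceeds it later. For gamma service times with mean $1/\mu$ and shape $\nu\in(1,2]$ we find $\theta^*=\nu\mu$. Thus, for exponential patience with rate above $\mu$, the monotonicity known for exponential service is destroyed by an arbitrarily small change of shape.

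The answer to the second question is that the renewal function must be concave (Theorems~\ref{thm:concave} and~\ref{thm:finite}). This class contains the DFR distributions by Brown \cite{Brown}, and is strictly larger by Yu \cite{Yu}. Concavity means that the service time survival function is a completely positive kernel in the sense of Cl\'ement and Nohel \cite{CN}. The link between such kernels and order preservation in Volterra equations is classical (see also \cite{Alfonsi}), and our fluid arguments for the case $\theta^*=\infty$ follow it. For finite $\theta^*$ the kernel is not completely positive. There we use a factorization of the signed kernel of the key equation in terms of two mutually singular positive measures.

Section~\ref{sec:model} introduces the factorization and states the fluid results, which are proved in Section~\ref{sec:key}. Section~\ref{sec:finite} treats finitely many servers. Auxiliary lemmas are in the appendix.

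\section{The Fluid Model and Its Comparison Principle}
\label{sec:model}

Write $\R_+=[0,\infty)$, $G^c=1-G$, and $x^\pm$ for the positive and negative parts of a number or a signed measure. Measures are locally finite and live on $\R_+$, and $\delta$ is the unit mass at $0$. For a measure $\xi$ and a function $g$, put $(\xi*g)(t)=\int_{[0,t]}g(t-s)\xi(ds)$. In convolutions a function is restricted to $\R_+$ and identified with the measure having that density. The constant function $1$ is denoted by $\one$.

\begin{assumption}
\label{ass}
The service time distribution $G$ is continuous, with $G(0)=0$ and mean $1/\mu<\infty$. The patience time distribution $F$ is Lipschitz, with $F(0)=0$ and density $f$. The arrival rate $\lambda:\R\to\R_+$ is measurable, locally bounded, and zero near $-\infty$.
\end{assumption}

Let $U=\sum_{j\ge0}(dG)^{*j}$ be the renewal measure and $M(t)=U([0,t])-1$ the renewal function. Then $M$ is continuous, $M(0)=0$, and
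\begin{equation}
\label{eq:U}
U*(\delta-dG)=\delta,\qquad U*G^c=\one .
\end{equation}

The service capacity is $1$. If $\bar X$ is the total fluid content, then $\bar Z=\bar X\wedge1$ is in service and $\bar Q=(\bar X-1)^+$ is waiting. Let $z_0(t)$ be the amount of fluid initially in service with residual time above $t$. It is continuous and non-increasing, with values in $[0,1]$. The initial queue consists of the survivors among the arrivals before time $0$. Thus $\bar Q(0)=\int_0^\infty F^c(x)\lambda(-x)dx$, and $z_0(0)=1$ if $\bar Q(0)>0$.

We use the following facts from \cite[Theorem~2.1, Proposition~3.1 and Lemmas~A.1--A.4]{LZ}. The fluid model has a unique solution. Its content $\bar X$ is continuous and satisfies the key equation
\begin{equation}
\label{eq:key}
\bar X=z_0+\bar Q(0)G^c+G^c*(\lambda-\ell)+dG*\bar Q .
\end{equation}
Here the head-of-line waiting time $\omega(t)$ and the abandonment rate $\ell(t)$ are given by
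\begin{equation}
\label{eq:omega}
\bar Q(t)=\int_0^{\omega(t)}F^c(x)\lambda(t-x)dx,\qquad
\ell(t)=\int_0^{\omega(t)}f(x)\lambda(t-x)dx,
\end{equation}
with $\omega(t)$ the smallest non-negative solution of the first equation. Moreover, $t-\omega(t)$ is non-decreasing. In terms of the cumulative admissions $\bar A$, equation \eqref{eq:key} reads
\begin{equation}
\label{eq:A}
\bar Z=z_0+G^c*d\bar A,\qquad
\bar A(t)=\bar Q(0)+\int_0^t(\lambda(s)-\ell(s))ds-\bar Q(t).
\end{equation}

\begin{definition}[Ordered pair]
Two fluid models, indexed by $1$ and $2$, form an \emph{ordered pair} if they have the same $G$ and $z_0$, and $\lambda_1\le\lambda_2$ and $F_1^c\le F_2^c$ everywhere. We say that \emph{comparison holds at time $t$} if
\[
\bar Z_1(t)\le\bar Z_2(t),\qquad \bar Q_1(t)\le\bar Q_2(t),\qquad \omega_1(t)\le\omega_2(t).
\]
\end{definition}

\subsection{Properties and Analysis}

\paragraph{Preliminary analysis.}
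For an initially empty system with exponential patience of rate $\theta$, we have $\ell=\theta\bar Q$, and \eqref{eq:key} becomes
\[
\bar X=G^c*\lambda+k_\theta*\bar Q,\qquad k_\theta(dx):=dG(x)-\theta G^c(x)dx .
\]
The negative part of $k_\theta$ stands in the way of monotonicity. We remove it by allowing $\bar Z$ to appear on the right-hand side.

Call a pair $(m,n)$ of atomless non-negative measures a \emph{factorization at rate $\theta$} if
\begin{equation}
\label{eq:fact}
(\delta-k_\theta)*(\delta-m)=\delta-n,\quad\text{that is,}\quad m-n=k_\theta*m-k_\theta .
\end{equation}
Its \emph{response} is the continuous function $a=G^c-m*G^c$. Convolution with $\delta-m$ gives, for locally bounded functions $q,z$ and a function or measure $g$, the implication
\begin{equation}
\label{eq:rect}
q+z=G^c*g+k_\theta*q\quad\Longrightarrow\quad q+z=a*g+m*z+n*q .
\end{equation}
In particular $\bar X=a*\lambda+m*\bar Z+n*\bar Q$ in the exponential case, and only the sign of $a$ remains in question. From $G^c+\theta\,\one*G^c=\one*(\delta-k_\theta)$ we get $a+\theta\,\one*a=\one*(\delta-n)$. Together with \eqref{eq:U}, this yields
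\begin{equation}
\label{eq:a}
e^{\theta t}a(t)=1-\int_0^te^{\theta s}n(ds),\qquad (U*a)(t)=1-m([0,t]).
\end{equation}

\paragraph{The critical abandonment rate.}
By Lemma~\ref{lem:fact}, for each $\theta\ge0$ there is exactly one factorization with mutually singular components. It is determined by
\begin{equation}
\label{eq:m}
m_\theta=(k_\theta*m_\theta-k_\theta)^+,\qquad n_\theta=(k_\theta*m_\theta-k_\theta)^- .
\end{equation}
Let $a_\theta$ be its response, and define
\[
T_\theta=\inf\{t:a_\theta(t)<0\}\in(0,\infty],\qquad
\theta^*=\sup\{\theta\ge0:T_\theta=\infty\}.
\]
Since $m_0=0$, we have $T_0=\infty$. By \eqref{eq:a}, $a_\theta(t)<0$ for every $t>T_\theta$, and
\[
T_\theta=\infty\quad\text{if and only if}\quad\int_0^\infty e^{\theta s}n_\theta(ds)\le1 .
\]

\begin{theorem}[Critical abandonment rate]
\label{thm:threshold}
Let Assumption~\ref{ass} hold and let $\theta>0$.
\begin{enumerate}
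\item[(i)] For an ordered pair with $f_1\le\theta F_1^c$ a.e., comparison holds at all times $t\le T_\theta$. If also $F_1=F_2$, and $\lambda_1=\lambda_2$ before a time $t_0\ge0$, then it holds at all $t\le t_0+T_\theta$.
\item[(ii)] Suppose $f(x)\to\theta$ as $x\downarrow0$. Let $T_\theta<T<\infty$ and $t_0=1/\mu$. There are bounded rates $\lambda_1\le\lambda_2$, equal before $t_0$, such that the initially empty models with patience time distribution $F$ satisfy
\[
\bar X_1(t_0+T)>1>\bar X_2(t_0+T).
\]
\item[(iii)] $T_\theta=\infty$ if and only if $\theta\le\theta^*$. In particular, suppose the hazard rate of $F$ has limit $\theta$ at zero and never exceeds $\theta$. Then comparison holds at all times for all ordered pairs with $F_1=F_2=F$ if and only if $\theta\le\theta^*$.
\end{enumerate}
\end{theorem}

In (ii) the system with less demand has a queue while the other has idle servers, so all three inequalities are reversed. For exponential patience, (i) and (ii) identify $T_\theta$ as the infimum of the delays with which extra arrivals can reduce congestion.

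\paragraph{Arbitrary patience times.}
The next result needs no bound on the hazard rate.

\begin{theorem}[Concave renewal function]
\label{thm:concave}
Under Assumption~\ref{ass}, the following are equivalent:
\begin{enumerate}
\item[(a)] $M$ is concave on $\R_+$;
\item[(b)] comparison holds at all times for every ordered pair with service time distribution $G$;
\item[(c)] $\theta^*=\infty$.
\end{enumerate}
\end{theorem}

\paragraph{Special cases.}
As a first example, take $G^c(t)=(1+t)e^{-t}$ and $\theta=2$. The measures
\[
m(dt)=(2-t)^+e^{-2t}dt,\qquad n(dt)=(t-2)^+e^{-t-2}dt
\]
are mutually singular. They satisfy \eqref{eq:fact}, whose Laplace transform is
\[
\frac{(s+2)^2}{(s+1)^2}\cdot\frac{(s+1)^2-e^{-2s-4}}{(s+2)^2}=1-\frac{e^{-2s-4}}{(s+1)^2}.
\]
By \eqref{eq:a}, $a_2(t)=(3-t)e^{-t-2}$ for $t\ge2$, so $T_2=3$. Often $\theta^*$ can be found without solving \eqref{eq:m}.

\begin{proposition}[Values of $\theta^*$]
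\label{prop:examples}
Let $G$ satisfy Assumption~\ref{ass}.
\begin{enumerate}
\item[(i)] $\theta^*\ge\sup\{\theta\ge0:e^{\theta t}G^c(t)\text{ is non-increasing}\}$, with equality if $G$ has bounded support. In particular, $\theta^*=\mu/2$ for the uniform distribution on $[0,2/\mu]$.
\item[(ii)] If $G(t)/t\to0$ as $t\downarrow0$, as for lognormal service times, then $\theta^*<\infty$.
\item[(iii)] For the gamma distribution with shape $\nu$ and rate $\beta$, we have $\theta^*=\infty$ if $\nu\le1$, $\theta^*=\beta$ if $1<\nu\le2$, and $\theta^*<\beta$ if $\nu>2$.
\item[(iv)] For a sum of two independent exponential times with rates $\alpha\le\beta$, we have $\theta^*=\beta$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The function $e^{\theta t}G^c(t)$ is non-increasing exactly when $k_\theta\ge0$, which by \eqref{eq:m} is equivalent to $m_\theta=0$. In that case $a_\theta=G^c\ge0$. Now suppose the support of $G$ has right endpoint $b<\infty$ and $m_\theta\ne0$. Then $m_\theta((s,s+b))>0$ for some $s>0$, and $a_\theta(s+b)=-(m_\theta*G^c)(s+b)<0$.

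(ii) Since $M\le G/(1-G)$, we have $M(t)/t\to0$ as $t\downarrow0$. A concave $M$ would then vanish identically. Apply Theorem~\ref{thm:concave}.

\emph{Lower bounds in (iii) and (iv).} For $\nu\le1$ the gamma distribution is DFR, so $M$ is concave by \cite{Brown}. In the other cases, by Proposition~\ref{prop:cert} below, it is enough to show that $U*a$ is non-increasing for $a(t)=e^{-\beta t}$. In (iv), which includes $\nu=2$, Laplace transforms give
\[
(U*a)(t)=\frac{\alpha+\beta e^{-(\alpha+\beta)t}}{\alpha+\beta}.
\]
For $1<\nu<2$, rescale time so that $\beta=1$. Then $e^t(U*a)(t)$ has Laplace transform $s^{\nu-1}/(s^\nu-1)$, whose only pole off the negative half-axis is $s=1$. Folding the inversion contour onto that half-axis gives the standard Mittag-Leffler representation
\[
(U*a)(t)=\frac1\nu+\frac{|\sin\pi\nu|}{\pi}\int_0^\infty
\frac{e^{-(1+r)t}\,r^{\nu-1}}{r^{2\nu}-2r^\nu\cos\pi\nu+1}\,dr .
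\]
Both expressions decrease in $t$.

\emph{Upper bounds in (iii) and (iv).} Suppose $T_\theta=\infty$, and write $\widetilde g(s)=\int e^{sx}g(dx)$. By \eqref{eq:a}, $0\le a_\theta(t)\le e^{-\theta t}$. All terms in $G^c=a_\theta+m_\theta*G^c$ are non-negative, so
\begin{equation}
\label{eq:mgf}
1-\widetilde m_\theta(s)=\widetilde a_\theta(s)/\widetilde{G^c}(s)>0
\qquad\text{whenever }\widetilde{G^c}(s)<\infty .
\end{equation}
In the gamma case the left side is positive and concave on $[0,\beta)$, so it is at least a positive multiple of $\beta-s$. Hence, for some $c>0$ and all $s<\beta$ close to $\beta$,
\[
\widetilde a_\theta(s)\ge c(\beta-s)^{1-\nu}.
\]
Since $\widetilde a_\theta(s)\le1/(\theta-s)$ for $s<\theta$, this excludes $\theta>\beta$ when $\nu>1$, and $\theta=\beta$ when $\nu>2$. Theorem~\ref{thm:threshold}(iii) completes (iii).

In (iv) it remains to exclude $\alpha<\beta<\theta$. Here \eqref{eq:mgf} says that, for $s<\alpha$,
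\[
1-\widetilde m_\theta(s)=\widetilde a_\theta(s)\frac{(\alpha-s)(\beta-s)}{\alpha+\beta-s}.
\]
The transform of a non-negative measure is singular at its abscissa of convergence \cite[Chapter~II, Theorem~5b]{Widder}. The identity therefore extends to all $s<\theta\wedge(\alpha+\beta)$. Its left side is non-increasing, while its right side is negative on $(\alpha,\beta)$ and zero at $\beta$. This is a contradiction.
\end{proof}

\section{Analysis of the Convolution Equation}
\label{sec:key}

For an ordered pair, we compare model~1 with the queue that its own input would form if its waiting time were $\omega_2$. Define
\begin{equation}
\label{eq:qe}
q(t)=\int_{\omega_1(t)}^{\omega_2(t)}F_1^c(x)\lambda_1(t-x)dx,\qquad
e(t)=\int_{\omega_1(t)}^{\omega_2(t)}f_1(x)\lambda_1(t-x)dx,
\end{equation}
as oriented integrals, and put $z=\bar Z_2-\bar Z_1$ and $\Delta=q+z$. Lemma~\ref{lem:thin} shows that $\Delta$ is continuous, that $q(t)$ and $z(t)$ both lie between $0$ and $\Delta(t)$, and that
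\begin{equation}
\label{eq:Delta}
\Delta=G^c*dC-G^c*e+dG*q
\end{equation}
for a continuous non-decreasing function $C$ with $C(0)=0$. It also shows that comparison holds at $t$ whenever $\Delta(t)\ge0$. Since $f_1=0$ a.e.\ on $\{F_1^c=0\}$, we can write $e=\eta q$ with $\eta\ge0$. If $f_1\le\theta F_1^c$, we can take $\eta\le\theta$.

\begin{proposition}
\label{prop:suff}
Let $(m,n)$ be any factorization at rate $\theta$ whose response is non-negative on $[0,T]$, where $T<\infty$. Then Theorem~\ref{thm:threshold}(i) holds with $T$ in place of $T_\theta$.
\end{proposition}

\begin{proof}
For the first assertion put $t_0=0$. In both cases $C=0$ on $[0,t_0]$, by Lemma~\ref{lem:thin}. On that interval $|\Delta|\le(\theta G^c+dG)*|\Delta|$, so $\Delta=0$ there by Lemma~\ref{lem:gronwall}.

Write \eqref{eq:Delta} as $\Delta=G^c*\big(dC+(\theta-\eta)q\big)+k_\theta*q$. By \eqref{eq:rect},
\[
\Delta=a*dC+a*\big((\theta-\eta)q\big)+m*z+n*q .
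\]
For $t\le t_0+T$, only the values of $a$ on $[0,T]$ enter the right side. Since $q^-,z^-\le\Delta^-$, it follows that $\Delta^-\le(\theta a^++m+n)*\Delta^-$ on $[0,t_0+T]$. Lemma~\ref{lem:gronwall} gives $\Delta^-=0$.
\end{proof}

Mutual singularity is what gives the converse. Looking back from a fixed time, we make the system overloaded at the lags charged by $m_\theta$ and underloaded at the lags charged by $n_\theta$. The last two terms in \eqref{eq:rect} then nearly vanish, and $a_\theta$ becomes the actual effect of an extra arrival.

\begin{proposition}
\label{prop:nec}
The arrival rates described in Theorem~\ref{thm:threshold}(ii) exist.
\end{proposition}

\begin{proof}
Drop the subscript $\theta$ from $k,m,n,a$. Put $T_1=t_0+T$, and let $\|\cdot\|$ be the supremum norm on $[0,T_1]$. Define
\[
\varphi=1_{[t_0,\,T_1-T_\theta]},\qquad J=-(a*\varphi)(T_1)=-\int_{T_\theta}^Ta(s)ds>0,
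\]
\[
K=\frac1\mu\sum_{j\ge0}|k|^{*j}([0,T_1]),\qquad \zeta=\frac1{2K}.
\]
The constant $K$ is finite by Lemma~\ref{lem:gronwall}.

\medskip\noindent\textbf{Step 1: A reference path.}
Since $m$ and $n$ are atomless and mutually singular, there are disjoint compact sets $B_m,B_n\subset(0,T)$ with
\begin{equation}
\label{eq:B}
m([0,T]\setminus B_m)+n([0,T]\setminus B_n)\le\zeta J/2 .
\end{equation}
Choose a smooth function $\sigma$ with compact support in $(t_0,T_1)$ and $|\sigma|\le1$, such that $\sigma(T_1-s)=1$ for $s\in B_m$ and $\sigma(T_1-s)=-1$ for $s\in B_n$. The functions $\sigma^\pm$ are Lipschitz. For $\eps>0$ set
\[
x_\eps(t)=(\mu t)\wedge1+\eps\sigma(t),\qquad
\lambda^\eps=U*\big(\mu1_{[0,t_0]}-\eps(\sigma^-)'\big)+\eps\big((\sigma^+)'+\theta\sigma^+\big).
\]
Then $(x_\eps-1)^+=\eps\sigma^+$. By \eqref{eq:U} and the identity $G^c*(\sigma^+)'=\sigma^+-dG*\sigma^+$,
\begin{equation}
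\label{eq:ref}
x_\eps=G^c*\lambda^\eps+k*(x_\eps-1)^+ .
\end{equation}

As $t_0$ is the mean of $G$, some interval $[b,t_0]$ with $b>0$ has positive probability. If the first $\lceil T_1/b\rceil$ steps of the renewal process fall in it, then every interval $[t-t_0,t]$ with $0\le t\le T_1$ contains a renewal epoch, counting $0$. So $\lambda^0(t)=\mu U([(t-t_0)^+,t])$ is bounded away from zero on $[0,T_1]$. Define
\[
\lambda_\pm=\lambda^\eps\pm\eps\zeta\varphi\quad\text{on }[0,T_1],\qquad\lambda_\pm=0\quad\text{elsewhere}.
\]
These rates agree before $t_0$. There are constants $c_0,c_1>0$ such that $c_0\le\lambda_-\le\lambda_+\le c_1$ on $[0,T_1]$ for all small $\eps$.

\medskip\noindent\textbf{Step 2: The solutions stay close to the reference path.}
Fix a sign, and let $\bar X_\pm$ be the initially empty solution with rate $\lambda_\pm$. In the rest of this proof put
\[
\Delta=\bar X_\pm-x_\eps,\qquad q=\bar Q_\pm-\eps\sigma^+,\qquad z=\Delta-q,\qquad\rho=\theta\bar Q_\pm-\ell_\pm .
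\]
Then $|q|,|z|\le|\Delta|$, and \eqref{eq:key} and \eqref{eq:ref} give
\begin{equation}
\label{eq:pert}
\Delta=G^c*(\pm\eps\zeta\varphi+\rho)+k*q\quad\text{on }[0,T_1].
\end{equation}

We have $\omega_\pm(t)\le t$, so $\bar Q_\pm(t)\ge c_0\int_0^{\omega_\pm(t)}F^c(x)dx$. Thus a small queue forces a small waiting time. Since $f/F^c\to\theta$ at zero, \eqref{eq:omega} shows that $\rho(t)=o(\bar Q_\pm(t))$ as $\bar Q_\pm(t)\to0$, uniformly in $t$ and $\eps$. As also $\ell_\pm\le c_1$, there is a constant $c_2$ with
\[
|\rho|\le c_2\bar Q_\pm\le c_2(|\Delta|+\eps\sigma^+).
\]
Lemma~\ref{lem:gronwall} applied to \eqref{eq:pert} now gives $\Delta=0$ on $[0,t_0]$ and $\|\Delta\|=O(\eps)$. Hence $\|\bar Q_\pm\|=O(\eps)$ and $\|\rho\|=o(\eps)$. A second application gives, for small $\eps$,
\begin{equation}
\label{eq:close}
\|\Delta\|\le K(\eps\zeta+\|\rho\|)=\eps/2+o(\eps)<\eps .
\end{equation}

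\medskip\noindent\textbf{Step 3: The reversal.}
By \eqref{eq:close}, both $\bar X_\pm$ and $x_\eps$ exceed $1$ where $\sigma=1$, so $z=0$ there. Both are below $1$ where $\sigma=-1$, so $q=0$ there. By \eqref{eq:B},
\[
|(m*z)(T_1)|+|(n*q)(T_1)|\le\eps\zeta J/2 .
\]
Apply \eqref{eq:rect} to \eqref{eq:pert} and use $x_\eps(T_1)=1$. This gives
\[
\big|\bar X_\pm(T_1)-1\pm\eps\zeta J\big|\le\eps\zeta J/2+o(\eps).
\]
For small $\eps$ we conclude that $\bar X_-(T_1)>1>\bar X_+(T_1)$. Take $\lambda_1=\lambda_-$ and $\lambda_2=\lambda_+$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Parts (i) and (ii) follow from Propositions~\ref{prop:suff} and~\ref{prop:nec}. Suppose $T_\theta=\infty$ and $0<\theta'<\theta$. By (i), comparison always holds for exponential patience of rate $\theta'$, so $T_{\theta'}=\infty$ by (ii). Thus $\{\theta\ge0:T_\theta=\infty\}$ is an interval containing $0$. It is closed because $a_\theta(t)$ is continuous in $\theta$ (Lemma~\ref{lem:fact}). This proves the first claim of (iii), and the second then follows from (i) and (ii).
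\end{proof}

\begin{proposition}
\label{prop:cert}
For $\theta>0$, we have $\theta\le\theta^*$ if and only if there is a continuous function $a\ge0$ on $\R_+$, with $a(0)=1$, such that both $e^{\theta t}a(t)$ and $(U*a)(t)$ are non-increasing.
\end{proposition}

\begin{proof}
If $\theta\le\theta^*$, take $a=a_\theta$. Conversely, given such an $a$, the identities \eqref{eq:a} define atomless non-negative measures $m$ and $n$. Convolving the second identity with $\delta-dG$ gives $a=G^c*(\delta-m)$. The first then gives
\[
\one*(\delta-n)=a+\theta\,\one*a=\one*(\delta-k_\theta)*(\delta-m).
\]
So $(m,n)$ is a factorization with non-negative response. By Proposition~\ref{prop:suff}, comparison always holds for exponential patience of rate $\theta$. Hence $\theta\le\theta^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:concave}]
(a)$\Rightarrow$(b). We have $U=\delta+u(x)dx$ with $u\ge0$ non-increasing on $(0,\infty)$. Convolving \eqref{eq:Delta} with $U$ gives
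\begin{equation}
\label{eq:max}
\Delta(t)+(u*z)(t)=C(t)-\int_0^te(s)ds .
\end{equation}
Suppose $t_*=\inf\{t:\Delta(t)<0\}$ is finite. Then $\Delta(t_*)=0$. Choose $b>0$ with $M(b)<1$. Let $-D<0$ be the minimum of $\Delta$ on $[t_*,t_*+b]$, attained at $t_2$, and let $t_1$ be the last zero of $\Delta$ in $[t_*,t_2]$.

On $(t_1,t_2]$ we have $z\le0$ and $e\le0$. Also $z\ge0$ on $[0,t_*]$ and $z\ge-D$ on $[t_*,t_1]$. Subtracting \eqref{eq:max} at $t_1$ from \eqref{eq:max} at $t_2$ therefore gives
\[
-D\ge\int_0^{t_1}\big[u(t_1-s)-u(t_2-s)\big]z(s)ds
\ge-D\int_{t_*}^{t_1}u(t_1-s)ds\ge-DM(b).
\]
This contradicts $M(b)<1$.

(b)$\Rightarrow$(c). Apply Theorem~\ref{thm:threshold}(iii) with exponential patience of arbitrary rate.

(c)$\Rightarrow$(a). For every $\theta>0$, \eqref{eq:a} gives $0\le a_\theta(x+s)\le e^{-\theta x}a_\theta(s)$. So the probability density $w_\theta=a_\theta/\int_0^\infty a_\theta$ gives mass at most $e^{-\theta x}$ to $(x,\infty)$. It therefore converges weakly to $\delta$ as $\theta\to\infty$. By \eqref{eq:a}, $U*w_\theta$ is non-increasing. Lemma~\ref{lem:approx} shows that $M$ is concave.
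\end{proof}

\section{The Queue with Finitely Many Servers}
\label{sec:finite}

Consider an initially empty FCFS queue with $N$ servers and i.i.d.\ service times with distribution $G$. Fix arrival times $0\le t_1\le t_2\le\cdots$, finitely many in each bounded interval. Customer $j$ has a deadline $D_j\in\{-\infty\}\cup[t_j,\infty]$ and is served if service can begin by time $D_j$. The value $-\infty$ means that the customer does not come at all. Raising deadlines thus covers both adding customers and making them more patient.

Let $v^j\in\R_+^N$ list the times, no earlier than $t_j$, from which the servers are free of the first $j$ customers, with $v^0=0$. To obtain $v^j$, form $v^{j-1}\vee t_j$ coordinatewise and let $b_j$ be its minimum. If $b_j\le D_j$, add a new service time to a smallest coordinate. If exactly $j$ of the arrival times are at most $t$, then the number of busy servers, the queue length and the offered waiting time are
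\begin{equation}
\label{eq:ZQW}
Z(t)=\#\{i:v^j_i>t\},\quad Q(t)=\#\{l\le j:b_l\wedge D_l>t\},\quad W(t)=\big(\min_iv_i^j-t\big)^+ .
\end{equation}

\begin{theorem}[Stochastic comparison]
\label{thm:finite}
Let $G$ satisfy Assumption~\ref{ass} and fix $N\ge1$. The following are equivalent.
\begin{enumerate}
\item[(a)] $M$ is concave on $\R_+$.
\item[(b)] For all arrival times and all deadlines $D_j^1\le D_j^2$, the two queues can be coupled so that almost surely $Z_1\le Z_2$, $Q_1\le Q_2$ and $W_1\le W_2$ at all times.
\item[(c)] $\E Z_1(t)\le\E Z_2(t)$ for all $t$, all arrival times, and all deadlines $D_j^1\le D_j^2$ in $\{-\infty,t_j\}$.
\end{enumerate}
\end{theorem}

Statement (c) concerns only the loss system. By conditioning, (b) gives stochastic ordering for random arrival times and ordered random deadlines with any joint law, as long as they are independent of the service times.

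\begin{proof}
(a)$\Rightarrow$(b). Fix $L<\infty$. Let $S$ have distribution $G$, and let $\mathbf e_i$ be the $i$th unit vector. Let $\mathcal K$ be the set of bounded symmetric Borel functions $\phi$ on $\R_+^N$ such that
\[
\phi(v)=\phi(v\wedge L),\qquad\E\phi(v+S\mathbf e_i)\ge\phi(v)\qquad\text{for all }v\text{ and }i.
\]
The two steps of the recursion act on functions by
\[
I_t\phi(v)=\phi(v\vee t),\qquad
R_D\phi(v)=\begin{cases}\E\phi(v+S\mathbf e_{i(v)}),&\min_i v_i\le D,\\ \phi(v),&\text{otherwise},\end{cases}
\]
where $i(v)$ indexes a smallest coordinate. Both operators preserve pointwise order. For $\phi\in\mathcal K$, the function $R_D\phi$ is non-decreasing in $D$. By Lemma~\ref{lem:cone}, both operators map $\mathcal K$ into itself.

Let $[v]$ be the increasing rearrangement of $v\wedge L$. Let $\Phi$ be a bounded continuous non-decreasing function of $J$ vectors. For $r=1,2$ and a list $h$ of $j$ vectors, define in queue $r$
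\[
V_j^r(h;v)=\E\,\Phi\big(h,[v^{j+1}],\dots,[v^J]\big),
\]
where the recursion is started from $v^j=v$. This is non-decreasing in $h$. Also $V_J^r(h;v)=\Phi(h)$, and for a list $h$ of $j-1$ vectors,
\[
V_{j-1}^r(h;\cdot)=I_{t_j}R_{D_j^r}\phi^r,\qquad\text{where }\phi^r(v)=V_j^r\big((h,[v]);v\big).
\]

We show by backward induction that $V_j^r(h;\cdot)\in\mathcal K$ and $V_j^1\le V_j^2$. Both claims are trivial for $j=J$. If they hold for $j$, then $\phi^1\le\phi^2$, and $\phi^r\in\mathcal K$ because $[v+S\mathbf e_i]\ge[v]$. Hence $V_{j-1}^r(h;\cdot)\in\mathcal K$, and
\[
I_{t_j}R_{D_j^1}\phi^1\le I_{t_j}R_{D_j^1}\phi^2\le I_{t_j}R_{D_j^2}\phi^2 .
\]

Now take $j=0$, $v=0$, and let $L\to\infty$. The sorted vectors $v^1,\dots,v^J$ of the two queues are then jointly stochastically ordered, for every $J$. Two random sequences whose finite-dimensional distributions are stochastically ordered admit an almost surely ordered coupling \cite{KKO}. The quantities in \eqref{eq:ZQW} are non-decreasing in the sorted vectors and in the deadlines, which proves (b).

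(b)$\Rightarrow$(c) is immediate.

(c)$\Rightarrow$(a). Let batches of $N$ customers with zero patience arrive to both queues at the points of a Poisson process of rate $\theta$. Give queue~2 one more customer at time $0$. Every batch fills all idle servers, so each server behaves as an $M/GI/1/1$ system. Its probability $y(t)$ of being busy solves $y=\theta G^c*(\one-y)$ if it starts idle, and $y=G^c+\theta G^c*(\one-y)$ if it starts a job at time $0$. Hence $r=\E Z_2-\E Z_1$ satisfies
\[
r=G^c-\theta G^c*r .
\]
By (c) and conditioning on the Poisson points, $r\ge0$. Thus $U*r=\one-\theta\,\one*r$ is non-increasing. The Laplace transform of $\theta r$ is $\theta\widehat{G^c}/(1+\theta\widehat{G^c})$, which tends to $1$ on $\R_+$ as $\theta\to\infty$. So $\theta r$ converges weakly to $\delta$, and Lemma~\ref{lem:approx} gives (a).
\end{proof}

Theorem~\ref{thm:finite} is the analogue of Theorem~\ref{thm:concave} only. We do not claim that a finite $\theta^*$ is also the threshold for a fixed number of servers.

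\appendix
\section{Auxiliary Lemmas}

\begin{lemma}
\label{lem:gronwall}
Let $\xi\ge0$ be a measure with $\xi(\{0\})=0$. Then $\Xi=\sum_{j\ge0}\xi^{*j}$ is locally finite. If $y$ and $g$ are bounded and measurable and $y\le g+\xi*y$ on $[0,T]$, then $y\le\Xi*g$ on $[0,T]$.
\end{lemma}

\begin{proof}
Choose $\gamma>0$ with $\int_{[0,T]}e^{-\gamma x}\xi(dx)\le1/2$. Then $\xi^{*j}([0,T])\le e^{\gamma T}2^{-j}$. Iterate the inequality.
\end{proof}

\begin{lemma}
\label{lem:fact}
For each $\theta\ge0$ there is exactly one factorization with mutually singular components, and it is given by \eqref{eq:m}. For each $t$, the response $a_\theta(t)$ is continuous in $\theta$.
\end{lemma}

\begin{proof}
By uniqueness of the Jordan decomposition, \eqref{eq:fact} together with mutual singularity is equivalent to \eqref{eq:m}. Any solution is atomless because $k_\theta$ is.

Put $\|\xi\|_\gamma=\int e^{-\gamma x}|\xi|(dx)$. Choose $\gamma$ so that $\|k_\theta\|_\gamma\le1/2$ for all $\theta$ in a given bounded interval. Taking positive parts does not increase distances in this norm. So $m\mapsto(k_\theta*m-k_\theta)^+$ is a contraction with constant $1/2$, and its fixed point satisfies $\|m_\theta\|_\gamma\le1$. The same estimate on each $[0,T]$ gives uniqueness among locally finite measures. Finally,
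\[
\|m_\theta-m_{\theta'}\|_\gamma\le\tfrac12\|m_\theta-m_{\theta'}\|_\gamma+2\|k_\theta-k_{\theta'}\|_\gamma ,
\]
which gives the continuity.
\end{proof}

\begin{lemma}
\label{lem:thin}
For an ordered pair, define $q,e$ by \eqref{eq:qe}, and let $z=\bar Z_2-\bar Z_1$ and $\Delta=q+z$. Then $\Delta$ is continuous, $q(t)$ and $z(t)$ lie between $0$ and $\Delta(t)$, and comparison holds at $t$ if $\Delta(t)\ge0$. Equation \eqref{eq:Delta} holds with $C$ continuous and non-decreasing and $C(0)=0$. If $F_1=F_2$, and $\lambda_1=\lambda_2$ before $t_0$, then $C=0$ on $[0,t_0]$.
\end{lemma}

\begin{proof}
Let $\tau(t)=t-\omega_2(t)$, which is non-decreasing, and let $b(s)=\inf\{t\ge0:\tau(t)\ge s\}$. Put $\chi_s(t)=1\{\tau(t)<s\le t\}$. For $s>\tau(0)$, this is the indicator in $t$ of a possibly empty interval with endpoints $s^+$ and $b(s)$. For $i=1,2$, $s\in\R$ and $t\ge0$,
\begin{multline}
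\label{eq:cohort}
\chi_s(0)F_i^c(-s)+1\{0<s\le t\}-\int_0^t\chi_s(r)f_i(r-s)dr-\chi_s(t)F_i^c(t-s)\\
=1\{\tau(0)<s\le\tau(t)\}\,F_i^c(b(s)-s).
\end{multline}
Indeed, all terms vanish unless $\tau(0)<s\le t$. In that case the first two terms add up to $F_i^c(s^+-s)$. The integral runs from $s^+$ to $t$ if $s>\tau(t)$, and from $s^+$ to $b(s)$ otherwise.

Define
\[
P(t)=\bar Q_1(t)+q(t)=\int_0^{\omega_2(t)}F_1^c(x)\lambda_1(t-x)dx .
\]
Then $0\le P\le\bar Q_2$. Also $P(0)=\bar Q_1(0)$, because $F_1^c(x)\lambda_1(-x)\le F_2^c(x)\lambda_2(-x)=0$ for a.e.\ $x>\omega_2(0)$. Integrating \eqref{eq:cohort} against $\lambda_i(s)ds$ gives
\begin{align*}
\bar A_2(t)&=\int_{\tau(0)}^{\tau(t)}F_2^c(b(s)-s)\lambda_2(s)ds,\\
A^\circ(t):=P(0)+\int_0^t(\lambda_1-\ell_1-e)(s)ds-P(t)&=\int_{\tau(0)}^{\tau(t)}F_1^c(b(s)-s)\lambda_1(s)ds .
\end{align*}
So $A^\circ$ and $C:=\bar A_2-A^\circ$ are non-decreasing and vanish at $0$. Both are continuous because their sum is, and hence $P$ is continuous. Since $\tau(t)\le t$, the last assertion of the lemma also follows.

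Let $Y=\bar Z_2+P$, so that $\Delta=Y-\bar X_1$. If $P(t)>0$, then $\bar Q_2(t)>0$ and $\bar Z_2(t)=1$. Therefore $P=(Y-1)^+$ and $\bar Z_2=Y\wedge1$, which shows that $q$ and $z$ lie between $0$ and $\Delta$. By \eqref{eq:A} and integration by parts,
\begin{align*}
Y&=z_0+G^c*dC+G^c*dA^\circ+P\\
&=z_0+G^c*dC+\bar Q_1(0)G^c+G^c*(\lambda_1-\ell_1-e)+dG*P .
\end{align*}
Subtracting the key equation of model~1 gives \eqref{eq:Delta}.

Finally, if $\Delta(t)\ge0$, then $\bar Z_1(t)\le\bar Z_2(t)$ and $\bar Q_1(t)\le P(t)\le\bar Q_2(t)$. Since $\omega_1(t)$ is the smallest solution in \eqref{eq:omega}, the inequality $\bar Q_1(t)\le P(t)$ implies $\omega_1(t)\le\omega_2(t)$.
\end{proof}

\begin{lemma}
\label{lem:approx}
Let $w_j\ge0$ be integrable functions such that $w_j(x)dx\to\delta$ weakly and each $U*w_j$ is non-increasing on $\R_+$. Then $M$ is concave on $\R_+$.
\end{lemma}

\begin{proof}
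The functions $t\mapsto\int_0^t(U*w_j)(s)ds=\int_0^t(1+M(t-s))w_j(s)ds$ are concave. They converge to $1+M(t)$ for $t>0$, and $M$ is continuous at $0$.
\end{proof}

\begin{lemma}
\label{lem:cone}
The operator $R_D$ maps $\mathcal K$ into itself. If $M$ is concave, so does $I_t$.
\end{lemma}

\begin{proof}
Both operators preserve boundedness, symmetry, and dependence on $v\wedge L$ alone. For $R_D$, note that adding a service time does not change $v\wedge L$ when $\min v\ge L$. It remains to check the defining inequality. Fix $\phi\in\mathcal K$, $v$ and $i$.

For $R_D$ there are three cases. If $\min v>D$, then $R_D\phi=\phi$ at both $v$ and $v+S\mathbf e_i$. If $v_i=\min v\le D$, then $R_D\phi\ge\phi$ gives
\[
\E R_D\phi(v+S\mathbf e_i)\ge\E\phi(v+S\mathbf e_i)=R_D\phi(v).
\]
Otherwise some $i'\ne i$ has $v_{i'}=\min v\le D$. With $S'$ an independent copy of $S$,
\[
\E R_D\phi(v+S\mathbf e_i)=\E\phi(v+S\mathbf e_i+S'\mathbf e_{i'})\ge\E\phi(v+S'\mathbf e_{i'})=R_D\phi(v).
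\]

For $I_t$ the inequality is immediate if $v_i\ge t$, so let $b=t-v_i>0$. Let $g(x)$ be the value of $\phi$ at the vector $v\vee t$ with its $i$th coordinate replaced by $x$. Let $G_b$ be the measure on $(0,\infty)$ given by $G_b(dy)=\mathbb P(S-b\in dy)$, which has mass $G^c(b)$. We must show that
\begin{equation}
\label{eq:goal}
\int g(t+y)G_b(dy)\ge G^c(b)g(t).
\end{equation}
The function $\psi(x)=\E g(x+S)-g(x)$ is bounded, non-negative, and zero for $x\ge L$. Telescoping along the renewal process gives $g(x)=g(L)-\int\psi(x+y)U(dy)$. Hence \eqref{eq:goal} follows from the inequality of measures
\[
G_b*U\le G^c(b)\,U,
\]
which is the potential condition familiar from Rost's embedding theorem \cite{Rost}.

To prove it, write $U=\delta+u(x)dx$ with $u$ non-increasing, and split $dG$ at $b$ in the identity $U-\delta=dG*U$. This shows that $G_b*U$ has, at a.e.\ $y>0$, the density
\[
u(b+y)-\int_0^bu(b+y-s)dG(s)\le G^c(b)u(b+y)\le G^c(b)u(y).\qedhere
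\]
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{Alfonsi} A. Alfonsi. Nonnegativity preserving convolution kernels. Application to stochastic Volterra equations in closed convex domains and their approximation. arXiv:2302.07758, 2023.

\bibitem{BE} P. P. Bhattacharya and A. Ephremides. Stochastic monotonicity properties of multiserver queues with impatient customers. \emph{J. Appl. Probab.} 28, 1991.

\bibitem{Brown} M. Brown. Bounds, inequalities, and monotonicity properties for some specialized renewal processes. \emph{Ann. Probab.} 8, 1980.

\bibitem{CN} Ph. Cl\'ement and J. A. Nohel. Asymptotic behavior of solutions of nonlinear Volterra equations with completely positive kernels. \emph{SIAM J. Math. Anal.} 12, 1981.

\bibitem{JS} R. Jacobovic and D. Stiebel. When does admission control reduce congestion? A stochastic ordering approach. arXiv:2607.29439, 2026.

\bibitem{KKO} T. Kamae, U. Krengel and G. L. O'Brien. Stochastic inequalities on partially ordered spaces. \emph{Ann. Probab.} 5, 1977.

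\bibitem{KR} W. Kang and K. Ramanan. Fluid limits of many-server queues with reneging. \emph{Ann. Appl. Probab.} 20, 2010.

\bibitem{KW} J. Kiefer and J. Wolfowitz. On the theory of queues with many servers. \emph{Trans. Amer. Math. Soc.} 78, 1955.

\bibitem{Lindvall} T. Lindvall. Comparisons between certain queuing systems. \emph{Probab. Engrg. Inform. Sci.} 16, 2002.

\bibitem{LW} Y. Liu and W. Whitt. Large-time asymptotics for the $G_t/M_t/s_t+GI_t$ many-server fluid queue with abandonment. \emph{Queueing Syst.} 67, 2011.

\bibitem{LZ14} Z. Long and J. Zhang. Convergence to equilibrium states for fluid models of many-server queues with abandonment. \emph{Oper. Res. Lett.} 42, 2014. Numbering as in arXiv:1308.5318.

\bibitem{LZ} Z. Long and J. Zhang. A note on many-server fluid models with time-varying arrivals. arXiv:1806.00773, 2018.

\bibitem{Rost} H. Rost. The stopping distributions of a Markov process. \emph{Invent. Math.} 14, 1971.

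\bibitem{Sonderman} D. Sonderman. Comparing multi-server queues with finite waiting rooms, I: Same number of servers. \emph{Adv. Appl. Probab.} 11, 1979.

\bibitem{Whitt} W. Whitt. Fluid models for multiserver queues with abandonments. \emph{Oper. Res.} 54, 2006.

\bibitem{Widder} D. V. Widder. \emph{The Laplace Transform}. Princeton University Press, 1941.

\bibitem{Yu} Y. Yu. Concave renewal functions do not imply DFR inter-renewal times. \emph{J. Appl. Probab.} 48, 2011.

\bibitem{Zhang} J. Zhang. Fluid models of many-server queues with abandonment. \emph{Queueing Syst.} 73, 2013.

\bibitem{ZAFP} S. Ziya, H. Ayhan, R. D. Foley and E. Pek\"oz. A monotonicity result for a $G/GI/c$ queue with balking or reneging. \emph{J. Appl. Probab.} 43, 2006.

\end{thebibliography}

\end{document}
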